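\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{The Complexity of Co-component ERM in\\ Multi-source Multi-target Domain Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of training $M$ models on $M$ different mixtures of the same $N$ data sources. Deng, Kuzborskij and Mahdavi introduced this problem as co-component ERM. They argued that predicting the models is cheaper than training them once $M$ is exponential in $N$, and asked for upper and lower complexity bounds. We determine the break-even number of targets up to a constant in the exponent. For condition number $\kappa$ and accuracy $\eps$ it is $(eN/k)^{\Theta(k)}$ whenever $N\ge k$, where $k=\kappa/\eps$ for smooth strongly convex losses and $k=\sqrt\kappa\ln(1/\eps)$ for ridge regression. The same expression gives the number of solved mixtures needed to learn a model predictor, and the number of base models needed to serve all mixtures by merging. Next, we show that training the models separately is optimal up to a constant factor for as many as $\binom{N/2}{\sqrt\kappa}$ targets when $N\ge4\sqrt\kappa$, and for more at high accuracy. This holds against all randomized algorithms with gradient and proximal access. The ridge lower bounds come from a least-squares problem in which every set of $\sqrt\kappa$ sources, out of $N/2$, moves the solution by a constant in a direction of its own.
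\end{abstract}

\section{Introduction}

A single collection of data sources often has to serve many users. In multi-source domain adaptation we have $N$ sources with empirical risks $f_1,\dots,f_N:\R^d\to\R$, and a target domain is served by the weighted empirical risk minimizer
\[
w^*(\alpha)=\arg\min_w f_\alpha(w),\qquad f_\alpha=\sum\nolimits_{j=1}^N\alpha_jf_j,\qquad \alpha\in\Delta^N .
\]
Generalization bounds indicate how the weights $\alpha$ should depend on the target \cite{bendavid,konstantinov,mansour}. With $M$ targets, such as the clients of a federated system, we obtain $M$ weight vectors and $M$ training problems built from the same components.

Deng, Kuzborskij and Mahdavi \cite{dkm} call this \emph{co-component ERM}. They observe that $w^*$ is Lipschitz, with a constant $\kappa^*$, when the risks are smooth and strongly convex, and they learn it with a neural network. By their analysis, this is cheaper than separate training once $M$ exceeds roughly $(\kappa^{*2}d/\eps)^{1+N/2}$. They ask for upper and lower complexity bounds for the problem, and for conditions under which more structure in $w^*$ gives a better phase transition. Related questions arise when trained models are merged in place of retraining \cite{soups}, and when the outcome of a data mixture is predicted from a few runs \cite{regmix,mixinglaws}. In each case one wants to know \emph{how many mixtures must be paid for before the rest come for free}.

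Earlier lower bounds in optimization concern one target. Woodworth and Srebro \cite{ws} determine the randomized complexity of one finite sum up to logarithmic factors, using non-quadratic components. Quadratic lower bounds for restricted classes of algorithms appear in \cite{lanzhou,hannah}. Lower bounds against all randomized algorithms for a single matrix appear in \cite{chewi,bakshi,dem}; see also \cite{angle}. None of these bounds can simply be multiplied by $M$. Our targets share the same $N$ functions, so at most $N$ of them can have disjoint supports, and one query may help them all. The numerical analysis of parametric equations exploits such sharing through polynomial approximations and reduced bases \cite{cohendevore,bachmayr,ohlberger}. Those results give upper bounds on the dimension of the solution set. We know of no matching lower bound in terms of the number of parameters and the condition number together.

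In this paper we locate the transition. Its exponent turns out to be the iteration count for a \emph{single} problem: that of stochastic gradient descent for general losses, and that of accelerated gradient descent for ridge regression. The main difficulty is the lower bound for ridge regression. There $w^*$ is a rational function, so one cannot hide independent perturbations near different mixtures.

\paragraph{Our contributions}
\begin{itemize}
\item In Section~\ref{sec:transition} we show that the break-even number of targets is $(eN/k)^{\Theta(k)}$ for $N\ge k$. Here $k=\kappa/\eps$ for smooth strongly convex losses, and $k=\sqrt\kappa\ln(1/\eps)$ for ridge regression. The same law governs learning $w^*$ from examples and approximating it by model merging.
\item We construct a ridge problem whose solutions have mutually orthogonal components, of norm $e^{-O(1+s/\sqrt\kappa)}$, on $\binom{\lfloor N/2\rfloor}{s}$ mixtures (Proposition~\ref{prop:separated}). This construction is the main new idea.
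\item In Section~\ref{sec:direct} we use it to prove that $M$ targets cost $\Theta(M)$ times as much as one, for $M$ far larger than $N$. We also show that finding the best mixture for one target from approximate validation losses can take superpolynomially many training runs.
\end{itemize}

\paragraph{Notation}
The probability simplex is $\Delta^N$ and $[n]=\{1,\dots,n\}$. Vectors carry the Euclidean norm and matrices the operator norm. We write $\gap_\alpha(w)=f_\alpha(w)-\min f_\alpha$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\Theta(\cdot)$ hides only absolute constants. Throughout, $N\ge8$, $\kappa\ge4$ and $0<\eps\le\eps_0$, where $\eps_0$ is a small absolute constant.

\section{The Phase Transition of Co-component ERM}\label{sec:transition}

We consider two classes of problems. In both, $d$ is finite but arbitrary.

\begin{assumption}[Class $\cC$]
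Each $f_j:\R^d\to[0,\infty)$ is $1$-strongly convex and $\kappa$-smooth, and $f_j(0)\le1$.
\end{assumption}

\begin{assumption}[Class $\cR$]
Each $f_j(w)=\frac12\|X_jw-y_j\|^2+\frac12\|w\|^2$, with $\|X_j\|^2\le\kappa-1$ and $\|y_j\|\le1$.
\end{assumption}

The numerical values only fix the scale, and $\cR\subset\cC$. Strong convexity gives $\gap_\alpha(w)\ge\frac12\|w-w^*(\alpha)\|^2$. Hence $\|w^*(\alpha)\|^2\le2$ in $\cC$ and $\|w^*(\alpha)\|\le1$ in $\cR$.

\begin{definition}[Oracle complexity]
A query $(j,w,t)$ with $t\ge0$ returns the point $z=\arg\min_{z'}\{tf_j(z')+\frac12\|z'-w\|^2\}$, together with $f_j(z)$ and $\nabla f_j(z)$. For a class $\cF$, let $Q_\cF(M,\eps)$ be the least $Q$ for which some randomized algorithm has the following property. On every instance in $\cF$, given any $M$ mixtures, it makes at most $Q$ queries and returns for each mixture $\alpha$ a model $\hat w$ with $\E\gap_\alpha(\hat w)\le\eps$.
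\end{definition}

The case $t=0$ is an ordinary gradient query, and our upper bounds use only these. The case $t>0$ lets a source solve a local problem exactly.

\begin{definition}[Three measures of the cost of all mixtures]\label{def:three}\leavevmode
\begin{enumerate}
\item The \emph{break-even number} is $M^*_\cF=\sup_MQ_\cF(M,\eps)/Q_\cF(1,\eps)$. It is the cost of serving any number of targets, in units of one training run.
\item The \emph{sample complexity} $E_\cF$ is the least number of i.i.d.\ examples $(\alpha,w^*(\alpha))$, $\alpha\sim\mathcal U$, from which some learner produces $h$ with $\E\|h(\alpha)-w^*(\alpha)\|^2\le\eps$ on a fresh $\alpha\sim\mathcal U$, for every instance and every distribution $\mathcal U$.
\item The \emph{merging dimension} $W_\cF$ is the least $W$ such that every instance has a subspace $V$ of dimension at most $W$ with $\dist(w^*(\alpha),V)^2\le\eps$ for all $\alpha$.
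\end{enumerate}
\end{definition}

The second measure is the offline learning problem of \cite{dkm}. The third is the inverse of the Kolmogorov width. It bounds from below the number of base models in any linear merging scheme, and the last hidden width of any predictor with a linear output layer that is accurate on all mixtures.

\subsection{Complexity Analysis}

Our main result is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $k_\cC=\kappa/\eps$ and $k_\cR=\sqrt\kappa\ln(1/\eps)$. Let $\cF\in\{\cC,\cR\}$ and $k=k_\cF$. If $N\ge k$, then
\[
\Big(\frac{eN}{k}\Big)^{ck}\ \le\ M^*_\cF,\ E_\cF,\ W_\cF\ \le\ \Big(\frac{eN}{k}\Big)^{Ck}.
\]
\end{theorem}

The upper bounds come from a polynomial model predictor. For ridge regression we run the Chebyshev iteration with $\alpha$ kept as a formal variable, and store the coefficient of each monomial. Similar recursions are standard for parametric equations \cite{cohendevore}. For general losses we solve every mixture whose weights are multiples of $1/p$, and take the Bernstein polynomial of the solutions.

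\begin{proposition}\label{prop:poly}
Let $\cF\in\{\cC,\cR\}$, $k=k_\cF$, and let $N$ be arbitrary. Every instance in $\cF$ has a polynomial $P:\R^N\to\R^d$ of degree at most $p\le25k$ with $\gap_\alpha(P(\alpha))\le\eps/8$ on $\Delta^N$. A polynomial with gap at most $\eps$ on $\Delta^N$ can be computed with $CNk^2\binom{N+p}{p}$ gradient queries.
\end{proposition}

The next proposition is the reason that no predictor does essentially better on ridge regression.

\begin{proposition}\label{prop:separated}
Let $1\le s\le N/2$ be an integer. There are an instance in $\cR$, mixtures $\alpha_S$ and orthonormal vectors $x_S$, both indexed by the $s$-subsets $S$ of $[\lfloor N/2\rfloor]$, such that
\[
\ip{x_{S'}}{w^*(\alpha_S)}=\beta\,\mathbb I\{S=S'\},\qquad \beta>0,\qquad \beta^2\ge2^{-14}e^{-60s/\sqrt\kappa}.
\]
\end{proposition}

\noindent\textbf{Efficiency of the learning-based approach.}
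For fixed $\kappa$ and $\eps$, the transition is polynomial in $N$ and independent of $d$, in contrast with the bound $(\kappa^{*2}d/\eps)^{1+N/2}$ of \cite{dkm}. However, no bound polynomial in $N$ and $\kappa$ together is possible. If $\kappa\ge N^2$, Proposition~\ref{prop:separated} with $s=\lfloor N/4\rfloor$ gives $2^{\Omega(N)}$ solutions with orthogonal components of constant norm.

\medskip
\noindent\textbf{The value of more structure.}
Passing from a Lipschitz solution map to that of least squares lowers the exponent from $\kappa/\eps$ to $\sqrt\kappa\ln(1/\eps)$. No smoothness assumption on the losses that admits ridge regression can lower it further.

\section{Below the Transition: Separate Training Is Optimal}\label{sec:direct}

We now turn to a given number of targets. Define
\[
\Gamma(\eps)=\frac{\nu(\eps)\ln(1/\eps)}{\ln\big(1+\sqrt{\nu(\eps)/\kappa}\big)},\qquad \nu(\eps)=\min\{N,\kappa/\eps\}.
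\]
This is the cost of one target under the best of three known methods. It has order $\sqrt{N\kappa}\ln(1/\eps)$ for $N\le\kappa$, and order $\kappa/\eps$ for $N\ge\kappa/\eps$. Since $\nu$ is nonincreasing,
\begin{equation}\label{eq:compare}
\Gamma(\eta)\ge\frac{\nu(\eta)}{2\nu(\eps)}\,\Gamma(\eps)\qquad\text{for }\eps\le\eta\le\sqrt\eps .
\end{equation}

\subsection{Many Targets: A Direct Sum Theorem}

\begin{theorem}\label{thm:direct}
Let $1\le s\le N/4$ be an integer with $M\le\binom{\lfloor N/2\rfloor}{s}$, and suppose that $\eta:=\eps e^{60s/\sqrt\kappa}\le2^{-26}$. Then
\[
cM\,\Gamma(\eta)\le Q_\cR(M,\eps)\le Q_\cC(M,\eps)\le CM\,\Gamma(\eps).
\]
The lower bound holds even if only the average of the $M$ expected gaps must be at most $\eps$. It uses dimension polynomial in $M$, $N$, $\kappa$ and $\ln(1/\eps)$.
\end{theorem}

The proof is in Appendix~\ref{app:direct}.

\medskip
\noindent\textbf{Optimality of the rate.}
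By \eqref{eq:compare}, both classes have complexity $\Theta(M\,\Gamma(\eps))$ for all $M\le\binom{\lfloor N/2\rfloor}{s}$ in the following regimes:
\begin{itemize}
\item for all $N$, $\kappa$ and $\eps$, with $s=\lfloor\min\{\sqrt\kappa,N/4\}\rfloor$;
\item when $N\le\kappa/\sqrt\eps$, with $s=\lfloor\min\{k_\cR/120,N/4\}\rfloor$.
\end{itemize}
In the second regime with $N\ge k_\cR$, sharing work on ridge regression saves at most a constant factor up to $(eN/k_\cR)^{ck_\cR}$ targets. The cost of $(eN/k_\cR)^{Ck_\cR}$ targets then pays for all mixtures. As an example of the first regime, $N\le\kappa$ clients that each want their own mixture need $\Theta(N^{3/2}\sqrt\kappa\ln(1/\eps))$ local computations in the worst case.

\subsection{One Target: Searching for the Best Mixture}

Mixture weights are often tuned by training on trial mixtures and recording the target loss \cite{mansour,regmix,mixinglaws}. Proposition~\ref{prop:separated} also limits this approach, as we show in Appendix~\ref{app:search}.

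\begin{corollary}\label{cor:search}
Let $N\ge k=k_\cR$ and $0<\tau\le\eps$. Consider target losses $L(w)=\frac12(1-\ip xw)^2$ with $\|x\|=1$. Suppose an algorithm knows the sources, and accesses $L$ only through values $L(w^*(\alpha))$ with arbitrary errors of size at most $\tau$. If it always finds an $\eps$-minimizer of $\alpha\mapsto L(w^*(\alpha))$ with probability at least $1/2$, then on some instance in $\cR$ it uses at least $\frac16\tau^2(eN/k)^{ck}-1$ values.
\end{corollary}

\section{Discussion and Conclusions}

We determined the phase transition of co-component ERM with many sources, and showed that separate training is optimal over a wide range below it. Several questions remain.

\paragraph{Sharp exponents and few sources}
The constants $c$ and $C$ in Theorem~\ref{thm:main} do not match, and the theorem assumes $N\ge k$. For ridge regression with $N<k_\cR$, Theorem~\ref{thm:direct} and Proposition~\ref{prop:poly} give $c2^{N/4}\le M^*_\cR\le(ek_\cR/N)^{CN}$. This leaves a logarithmic gap in the exponent. For $\cC$ we have not determined the cost per target between the two transitions.

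\paragraph{Arithmetic cost}
We count queries to the sources. Evaluating the stored polynomial needs no queries, but it may need more arithmetic than training one model.

\paragraph{Low-dimensional structure}
Our lower bounds need high dimension, since $N(d+1)$ queries reveal a ridge instance completely. The hard sources also have large rank. Assumptions on the effective rank or on the set of targets are thus natural places to look for better transition laws.

\appendix

\section{Proof of Proposition~\ref{prop:separated}: The Hard Ridge Instance}\label{app:network}

\subsection{Proof Sketch}

We view a ridge problem as an electrical network. Coordinates are nodes, data points are edges, and the regularizer leaks current from every node. Each source owns a matching, and its mixture weight scales the conductances of that matching. We want current to reach a node labelled $S$ only when all $s$ sources in $S$ are present.

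A path with one edge from each source has conductances of order $\kappa/s$. The current then decays over $\sqrt{\kappa/s}$ edges, which allows only $s\approx\kappa^{1/3}$. Instead we use the cube of all subsets of $S$, where the $s$ sources act in parallel at every level. With suitable masses it conducts like a path with conductances of order $\kappa$, which allows $s\approx\sqrt\kappa$. The cubes of different sets overlap, but current from $\varnothing$ under the mixture $\alpha_S$ stays in the cube of $S$.

Networks indexed by subsets also appear in the learning graphs of Belovs \cite{belovs}. Our level masses follow the arcsine law of a P\'olya urn. To each top node we attach the alternating paths used in single-target lower bounds \cite{arjevani,ws}.

\subsection{Construction}

Fix integers $1\le s\le N/2$, $1\le n\le N/8$ and $R\ge0$, and a family $\cS$ of $M$ distinct $s$-subsets of $[\lfloor N/2\rfloor]$. Put
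\[
\Lambda=\kappa-1,\qquad Z=\sqrt\Lambda,\qquad \gamma=\frac{\Lambda}{12n},
\]
and let $\rho\in(0,1)$ solve $\gamma(1-\rho)^2=\rho$. Since $\rho+1/\rho=2+1/\gamma$ and $\Lambda\ge3\kappa/4$,
\begin{equation}\label{eq:rho}
1/\rho\le2+16n/\kappa\le6n .
\end{equation}

\paragraph{Nodes}
Every set $T$ contained in a member of $\cS$ is a node. Its mass is $m(T)=m_{|T|}/\binom{s}{|T|}$, where
\[
m_\ell=\sqrt{\frac{s}{\ell+1}}+\sqrt{\frac{s}{s-\ell+1}},\qquad 0\le\ell\le s .
\]
For each $S\in\cS$ and $i\in[n]$ there are \emph{path nodes} $(S,i,t)$ of depth $t=0,\dots,R+1$. Those with $t\le R$ have mass $\mu=1/(3\sqrt{n\rho})$. By \eqref{eq:rho}, $\mu\le1\le m_0=m_s$. The last node has the mass $\mu'$ defined by
\begin{equation}\label{eq:terminal}
\frac{1-\rho}{\mu\rho}=\frac1{2\gamma}\Big(\frac1\mu+\frac1{\mu'}\Big)+\frac1{\mu'} .
\end{equation}
A positive solution exists because $(1-\rho)/\rho=1/(\gamma(1-\rho))>1/(2\gamma)$.

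Let $D$ be the number of nodes. For $w\in\R^D$, define the \emph{potential} of node $v$ as $u_v=w_v/\sqrt{m(v)}$.

\paragraph{Sources}
To an edge $e=\{v,v'\}$ we associate the unit vector
\[
a_e=\sqrt{h_e}\Big(\frac{e_v}{\sqrt{m(v)}}-\frac{e_{v'}}{\sqrt{m(v')}}\Big),\qquad \frac1{h_e}=\frac1{m(v)}+\frac1{m(v')},
\]
so that $\ip{a_e}{w}^2=h_e(u_v-u_{v'})^2$. A source that \emph{owns} a matching has one row $\sqrt\Lambda\,a_e^\top$ for each of its edges, and zero labels. The sources are as follows.
\begin{itemize}
\item The \emph{address source} $j\in[\lfloor N/2\rfloor]$ owns all edges $\{T,T\cup\{j\}\}$ with $j\notin T$ whose two ends are nodes.
\item Edge $t$ of path $(S,i)$ joins $(S,i,t-1)$ to $(S,i,t)$, for $0\le t\le R+1$. Here $(S,i,-1)$ means the node $S$. For $\sigma\in\{0,1\}$, the \emph{path source} $(i,\sigma)$ owns edge $t$ of path $(S,i)$ for every $S$ and every $t\equiv\sigma\pmod 2$.
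\item The \emph{input source} has the single row $\sqrt{Z/m_0}\,e_\varnothing^\top$, with label $1$.
\end{itemize}
This uses $\lfloor N/2\rfloor+2n+1\le N$ sources. Any others have $X_j=0$ and $y_j=0$.

The vectors $a_e$ of a matching are orthonormal, and $Z/m_0\le\Lambda$. So every $A_j:=X_j^\top X_j$ is a multiple of an orthogonal projection, with $\|A_j\|\le\Lambda$, and the instance lies in $\cR$. The vector $X_j^\top y_j$ is zero except for the input source, where it equals $b:=\sqrt{Z/m_0}\,e_\varnothing$.

\paragraph{Targets}
The mixture $\alpha_S$ gives weight $1/3$ to the input source, $1/(3s)$ to each address source in $S$, and $1/(6n)$ to each path source.

\subsection{Technical Lemma}

\begin{lemma}[Transmission through the cube]\label{lem:network}
There is a number $\delta\ge2^{-10}\rho\,e^{-60s/\sqrt\kappa}$ such that the following holds for every $S\in\cS$. The vector $w^*(\alpha_S)$ vanishes at all path nodes $(S',i,t)$ with $S'\ne S$, and its coordinate at $(S,i,t)$ is $\sqrt{\delta(1-\rho^2)/n}\;\rho^t$ for $t\le R$.
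\end{lemma}

\begin{proof}
Give an edge $e$ owned by source $j$ the conductance $c_e=(\alpha_S)_j\Lambda h_e$. Then
\[
f_{\alpha_S}=\frac12\sum_vm(v)u_v^2+\frac12\sum_{e=\{v,v'\}}c_e(u_v-u_{v'})^2+\frac16\big(1-\sqrt Z\,u_\varnothing\big)^2 .
\]
Let the current from $v$ to $v'$ be $c_e(u_v-u_{v'})$, and let an external current $\frac{\sqrt Z}{3}(1-\sqrt Zu_\varnothing)$ enter $\varnothing$. The gradient vanishes exactly when the net inflow at every node $v$ equals $m(v)u_v$. By strong convexity it suffices to exhibit one such potential.

No edge of positive conductance leaves the set formed by the subsets of $S$ and the paths of $S$. We set $u=0$ outside this set, and build $u$ inside it backwards from a parameter $a>0$.

\emph{Paths.} Put $u_{(S,i,t)}=a\rho^t$ for $t\le R$. Edges $1,\dots,R$ have conductance $\gamma\mu$, so edge $t$ carries the current $\mu a\rho^t/(1-\rho)$. Give the last node the potential $\mu a\rho^{R+1}/((1-\rho)\mu')$. By \eqref{eq:terminal}, the same formula for the current then holds at $t=R+1$. Choose the potential $u_s$ of node $S$ so that it also holds at $t=0$. All path nodes are now balanced.

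Edge $0$ has conductance at least $\gamma\mu$, because $m_s\ge\mu$. Hence
\[
0<u_s\le a+\frac{a}{\gamma(1-\rho)}=\frac a\rho .
\]
The total current into the $n$ paths is
\[
J_{s+1}=\frac{n\mu a}{1-\rho}=\frac{Za}{3\sqrt{12}\,\rho},
\]
where we used $Z=\sqrt{12n\gamma}$ and $\sqrt\gamma(1-\rho)=\sqrt\rho$. Therefore $\Psi:=u_s+J_{s+1}/Z\le2a/\rho$. The path coordinates have the stated form with
\begin{equation}\label{eq:delta}
\delta=\frac{n\mu a^2}{1-\rho^2}=\frac{aJ_{s+1}}{1+\rho}\ge\frac{Za^2}{21\rho}\ge\frac{\rho Z\Psi^2}{84}.
\end{equation}

\emph{Cube.} Give all $\ell$-subsets of $S$ a common potential $u_\ell$. Their total mass is $m_\ell$. Levels $\ell$ and $\ell+1$ are joined by $\binom s\ell(s-\ell)=\binom s{\ell+1}(\ell+1)$ edges of equal conductance. Their combined resistance is
\[
r_\ell=\frac{3s}{\Lambda}\Big(\frac1{(s-\ell)m_\ell}+\frac1{(\ell+1)m_{\ell+1}}\Big)
\le\frac{3\sqrt{2s}}{\Lambda}\Big(\frac1{\sqrt{s-\ell}}+\frac1{\sqrt{\ell+1}}\Big).
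\]
Using $\sum_{i\le q}i^{-1/2}\le2\sqrt q$, we obtain
\begin{equation}\label{eq:sums}
\sum_{\ell=0}^sm_\ell\le6s,\qquad\sum_{\ell=0}^{s-1}r_\ell\le\frac{17s}{\Lambda}.
\end{equation}
For decreasing $\ell$, define the current $J_\ell$ entering level $\ell$ and the remaining potentials by
\[
J_\ell=J_{\ell+1}+m_\ell u_\ell\quad(0\le\ell\le s),\qquad u_{\ell-1}=u_\ell+r_{\ell-1}J_\ell\quad(1\le\ell\le s).
\]
The nodes of a level share these currents equally. So all nodes are balanced provided that $J_0$ equals the external current, that is, $u_0+3J_0/Z=1/\sqrt Z$. Both $u_0$ and $J_0$ are positive multiples of $a$. Exactly one $a>0$ satisfies this equation, and it does not depend on $S$.

Finally, follow the quantity $u+J/Z$ through the recursion. It starts at $\Psi$. An update of $J$ multiplies it by at most $1+m_\ell/Z$, and an update of $u$ by at most $1+r_{\ell-1}Z$. By \eqref{eq:sums},
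\[
\frac1{3\sqrt Z}\le u_0+\frac{J_0}{Z}\le\Psi\,e^{23s/Z}.
\]
With \eqref{eq:delta} this gives $\delta\ge\rho e^{-46s/Z}/756$. Since $46/Z\le60/\sqrt\kappa$, the lemma follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:separated}}

Let $\cS$ consist of all $s$-subsets. Take $n=1$, so that $\rho\ge1/6$, and take $R$ with $\rho^{2R+2}\le1/2$. Let $x_S$ be the unit vector proportional to $\sum_{t\le R}\rho^te_{(S,1,t)}$. These vectors have disjoint supports. Lemma~\ref{lem:network} gives the claim with $\beta^2=\delta(1-\rho^{2R+2})\ge\delta/2$. \qed

\section{Proof of Theorem~\ref{thm:direct}: The Direct Sum Theorem}\label{app:direct}

\subsection{Proof Sketch}

We first replicate and rotate the instance, which confines any algorithm to a Krylov space. This follows the approach of \cite{chewi,bakshi,dem}; the version we need allows several noncommuting matrices and keeps the number of queries unchanged. It is then not enough to track the depth reached on each path, since one query can advance the paths of all targets at once. We track a determinant instead, using the Blaschke--Potapov factorization \cite{potapov}. Both tools are proved below.

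\subsection{Technical Lemmas}

Fix a nonzero $b\in\R^D$ and a finite set $\mathcal B$ of $D\times D$ matrices. A \emph{$Q$-step Krylov space} is a space $V_Q$ obtained from $V_0=\spn(b)$ by steps
\[
V_t=V_{t-1}+\spn(B_tx_t),\qquad B_t\in\mathcal B,\quad x_t\in V_{t-1}.
\]
For an orthogonal map $U$ of $\R^D\otimes\R^K$, write $\tilde z=U(z\otimes e_1)$ and $\tilde B=U(B\otimes I_K)U^\top$.

\begin{lemma}[Reduction to Krylov spaces]\label{lem:lift}
Let $K=2D(Q+M)$ and let $U$ be Haar distributed. Suppose a randomized algorithm is given $\tilde b$, makes $Q$ adaptive queries $(B,x)\mapsto\tilde Bx$ with $B\in\mathcal B$, and returns $\hat w_1,\dots,\hat w_M$. Then for all $z_1,\dots,z_M\in\R^D$,
\[
\E\sum_{i=1}^M\|\hat w_i-\tilde z_i\|^2\ge\frac12\inf_V\sum_{i=1}^M\dist(z_i,V)^2,
\]
where $V$ ranges over the $Q$-step Krylov spaces.
\end{lemma}

\begin{proof}
Fix the random seed of the algorithm. Treat its outputs as $M$ further query vectors that receive no answer. We reveal $U$ gradually, keeping a subspace $H$ on which $U^\top$ is known. Initially $H=\spn(\tilde b)$.

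At step $t$, with query vector $x$, choose from the revealed data a unit vector $\xi_t\perp H$ with $x\in H+\spn(\xi_t)$. This is possible because $\dim H\le2Q+M<DK$. Reveal $U^\top\xi_t$ and add $\xi_t$ to $H$. If the step is a real query $(B,x)$, the vector $(B\otimes I)U^\top x$ is now known. Reveal its image under $U$, which is the answer, and add that to $H$.

Each revelation evaluates $U$ or $U^\top$ at a point determined by the past. So, given the past, $U$ remains uniform among the orthogonal maps consistent with it. In particular, if $H$ is the space at the start of step $t$, then $U^\top\xi_t$ is uniform on the unit sphere of $(U^\top H)^\perp$. Multiply it by an independent $\chi$ variable with $DK-\dim H$ degrees of freedom, and add an independent standard Gaussian vector of $U^\top H$. The result $G_t$ is standard Gaussian given the past. Hence $G_1,\dots,G_{Q+M}$ are independent standard Gaussians, and almost surely
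\begin{equation}\label{eq:fresh}
\xi_t\in H+\spn(UG_t).
\end{equation}

Identify $\R^D\otimes\R^K$ with the $D\times K$ matrices. Let $\Pi$ be the projection of $\R^K$ onto the orthogonal complement of all rows of all the $G_t$. There are $K/2$ rows, so $\E\|\Pi e_1\|^2=1/2$. Put $v=\Pi e_1/\|\Pi e_1\|^2$, and define the linear map $\Phi(w)=(U^\top w)v\in\R^D$. Then
\[
\Phi\tilde z=z,\qquad\Phi\tilde B=B\Phi,\qquad\Phi(UG_t)=0,\qquad\|\Phi\|\le1/\|\Pi e_1\| .
\]
By \eqref{eq:fresh}, adding $\xi_t$ to $H$ does not change $\Phi(H)$. Adding the answer $\tilde Bx$ adds $B\Phi x$, where $\Phi x\in\Phi(H)$. So the final space $V=\Phi(H)$ is a $Q$-step Krylov space, and it contains every $\Phi\hat w_i$. It follows that $\|\hat w_i-\tilde z_i\|\ge\|\Pi e_1\|\dist(z_i,V)$. Square and sum, pass to the infimum over $V$, and take expectations.
\end{proof}

Let $\cH$ be the space of square-summable sequences $(h_0,h_1,\dots)$ in $\R^p$. Let $F$ be the forward shift, so that $F^*$ is the backward shift. For $e\in\R^p$, put $g_e=\sqrt{1-\rho^2}\,(e,\rho e,\rho^2e,\dots)$. The map $e\mapsto g_e$ is a linear isometry.

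\begin{lemma}[Determinant bound]\label{lem:det}
Let $Y_0=\{0\}$ and $Y_t=Y_{t-1}+\spn(y_t)\subset\cH$, where $F^*y_t\in Y_{t-1}$. Then
\[
\frac1p\sum_{i=1}^p\dist(g_{e_i},Y_Q)^2\ge\max\{\rho^{2Q/p},\,1-Q/p\}.
\]
\end{lemma}

\begin{proof}
The bound $1-Q/p$ holds because the $g_{e_i}$ are orthonormal and $\dim Y_Q\le Q$.

Identify $h\in\cH$ with the series $h(\zeta)=\sum_th_t\zeta^t$. For a unit vector $a\in\R^p$, multiplication by $\Omega_a(\zeta)=I-aa^\top+\zeta aa^\top$ is an isometry of $\cH$. It commutes with $F$, and its range is $\{h:\ip{h_0}{a}=0\}$. We claim that $Y_t^\perp=\Omega\cH$, where $\Omega$ is a product of $\dim Y_t$ such factors.

Suppose the claim holds for $Y_{t-1}$, and that $y_t\notin Y_{t-1}$. Let $y=\Omega h$ be the normalized component of $y_t$ orthogonal to $Y_{t-1}$. The space $Y_{t-1}$ is $F^*$-invariant, so $F^*y\in Y_{t-1}$. For all $h'\in\cH$,
\[
\ip h{Fh'}=\ip y{F\Omega h'}=\ip{F^*y}{\Omega h'}=0 .
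\]
Thus $h=(a,0,0,\dots)$ for a unit vector $a$, and $Y_t^\perp=\Omega\,\Omega_a\cH$. This proves the claim.

Now take $\Omega$ for $Y_Q$. Since $\ip{g_e}h=\sqrt{1-\rho^2}\ip e{h(\rho)}$, we have $\Omega^*g_e=g_{\Omega(\rho)^\top e}$. Therefore $\dist(g_e,Y_Q)=\|\Omega^*g_e\|=\|\Omega(\rho)^\top e\|$. The average in the lemma is thus the mean squared singular value of $\Omega(\rho)$. By the AM--GM inequality it is at least $|\det\Omega(\rho)|^{2/p}=\rho^{2\dim Y_Q/p}\ge\rho^{2Q/p}$.
\end{proof}

\begin{lemma}[Krylov spaces of the network]\label{lem:krylov}
In the instance of Appendix~\ref{app:network}, let $R\ge Q$ and $\rho^{2(R+1-Q)}\le1/2$. Put $q=Q/(nM)$. Every $Q$-step Krylov space $V$ for $b$ and $\{A_1,\dots,A_N\}$ satisfies
\[
\frac1M\sum_{S\in\cS}\dist(w^*(\alpha_S),V)^2\ge\frac\delta2\max\{\rho^{2q},1-q\}.
\]
\end{lemma}

\begin{proof}
Take $p=nM$, with coordinates indexed by the pairs $(S,i)$. Let $\pi:\R^D\to\cH$ keep the path coordinates, ordered by depth and padded with zeros. Let $\Pi_{i,\sigma}$ be the coordinate projection of $\cH$ onto path index $i$ and depths of parity $\sigma$.

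We construct spaces $Y_t\supset\pi(V_t)$ as in Lemma~\ref{lem:det}. Each $y_t$ will be supported on depths less than $t$ and will lie in the range of one $\Pi_{i,\sigma}$. In particular, $Y_t$ will be invariant under all these projections. We start from $\pi(b)=0$.

If step $t$ does not use a path source, then $\pi(A_jx_t)=0$ and we take $y_t=0$. Suppose it uses the path source $j=(i,\sigma)$, and let $z=\pi(x_t)\in Y_{t-1}$. An edge of this source with index $1\le l\le R$ adds $\frac\Lambda2(z_l-z_{l-1})$ at depth $l$ of its path and subtracts it at depth $l-1$. An edge with index $0$ affects $\pi(A_jx_t)$ only at depth $0$. An edge with index $R+1$ contributes nothing, because $x_t$ vanishes at both its ends. Hence
\[
\pi(A_jx_t)=y_t-F^*y_t,\qquad y_t=\Pi_{i,\sigma}\Big(\frac\Lambda2(z-Fz)+z'\Big),
\]
for some $z'$ supported at depth $0$. Since
\[
F^*y_t=\frac\Lambda2\,\Pi_{i,1-\sigma}(F^*z-z)\in Y_{t-1},
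\]
this $y_t$ has all the required properties.

By Lemma~\ref{lem:network}, $\pi(w^*(\alpha_S))$ agrees with $\sqrt{\delta/n}\sum_ig_{e_{(S,i)}}$ up to depth $R$. The space $Y_Q$ vanishes beyond that depth, and it is the orthogonal sum of its parts for the different $i$. Therefore
\[
\dist(w^*(\alpha_S),V)^2\ge\delta\Big(\frac1n\sum_{i=1}^n\dist(g_{e_{(S,i)}},Y_Q)^2-\rho^{2R+2}\Big).
\]
Average over $S$, apply Lemma~\ref{lem:det}, and use $\rho^{2R+2}\le\frac12\rho^{2Q}\le\frac12\rho^{2q}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:direct}}

\paragraph{Lower bound}
Suppose an algorithm with $Q$ queries achieves average expected gap at most $\eps$. Build the instance of Appendix~\ref{app:network} with $M$ sets, with $R$ as in Lemma~\ref{lem:krylov}, and with
\[
n=\big\lfloor\min\{N/8,\,2^{-20}\kappa/\eta\}\big\rfloor\ge1 .
\]
Replace $X_j$ by $(X_j\otimes I_K)U^\top$ and $y_j$ by $y_j\otimes e_1$, with $K$ and $U$ as in Lemma~\ref{lem:lift}. The new instance lies in $\cR$, and its minimizers are $U(w^*(\alpha_S)\otimes e_1)$.

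One product with $\tilde A_j$ answers a query $(j,w,t)$. Indeed, let $\tilde b_j\in\{0,\tilde b\}$ be the linear term of source $j$, and put $x=w+t\tilde b_j$. The point returned is $z=((1+t)I+t\tilde A_j)^{-1}x$. Since $\tilde A_j$ is a known multiple of a projection, $z$ and $\tilde A_jz$ are known combinations of $x$ and $\tilde A_jx$. They determine the value and the gradient at $z$.

Strong convexity and Lemmas~\ref{lem:lift} and~\ref{lem:krylov} now give $\eps\ge\frac\delta8\max\{\rho^{2q},1-q\}$. By Lemma~\ref{lem:network},
\[
\rho\max\{\rho^{2q},1-q\}\le2^{13}\eta .
\]
By \eqref{eq:rho}, $1/\rho\le2+2^{-16}/\eta\le2^{-14}/\eta$. So $q\ge1/2$, and hence
\[
\rho^{4q}\le\rho^{1+2q}\le2^{13}\eta\le\sqrt\eta .
\]
Write $\nu=\nu(\eta)$, so that $2^{-21}\nu\le n\le\nu/8$. From $\rho^{-1/2}-\rho^{1/2}=\gamma^{-1/2}$ we get
\[
\rho^{-1/2}\le1+\sqrt{16n/\kappa}\le\big(1+\sqrt{\nu/\kappa}\big)^2 .
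\]
Altogether,
\[
Q=nMq\ge\frac{nM\ln(1/\eta)}{8\ln(1/\rho)}\ge2^{-26}M\,\Gamma(\eta).
\]

For the dimension, use the smallest subset size $s'\in[s]$ with $\binom{\lfloor N/2\rfloor}{s'}\ge M$. This only improves the bound on $\delta$, and it gives $2^{s'}\le2M$. Either $\rho\le1/2$ or $1-\rho\ge(2\gamma)^{-1/2}$, so we can take $R\le Q+C\sqrt\kappa$. Then $D\le2M^2+nM(R+2)$, and $d=DK$ is polynomial as claimed whenever $Q\le M\Gamma(\eta)$.

\paragraph{Upper bound}
We solve each target separately, starting from $0$, where the gap is at most $1$. Split source $j$ into $\lceil N\alpha_j\rceil$ equal parts. This writes $f_\alpha$ as a uniform average of $m\in[N,2N]$ convex functions that are $L$-smooth with $L=2\kappa$. The same holds for $f_\alpha-\frac12\|\cdot\|^2$.

If $N\le200\kappa$, we use Katyusha \cite{katyusha}. For an average of $m$ convex $L$-smooth functions plus $\frac12\|\cdot\|^2$, it reduces the expected gap by a factor $\eps$ with $O((m+\sqrt{mL})\ln(1/\eps))$ gradients. This is $O(\Gamma(\eps))$.

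If $200\kappa<N\le\kappa/\eps$, we use SVRG, tuned as in \cite{hannah}. By \cite[Theorem~1]{svrg}, an epoch of $m$ steps of size $h$ multiplies the expected gap by at most $\frac{1/(hm)+2Lh}{1-2Lh}$. For $h=1/\sqrt{mL}$ this is at most $\sqrt{32\kappa/N}$. An epoch costs $O(N)$ queries, so the total is again $O(\Gamma(\eps))$.

Finally, for every $N$, restarted SGD with indices $j\sim\alpha$ needs $O(\kappa/\eps)$ queries. This covers $N>\kappa/\eps$. Nonnegativity and smoothness give $\|\nabla f_j\|^2\le2\kappa f_j$, so $\E\|\nabla f_j(w^*)\|^2\le2\kappa$. By co-coercivity, $\E\|\nabla f_j(w)\|^2\le4\kappa\gap_\alpha(w)+4\kappa$. For a step of size $h\le1/(4\kappa)$ it follows that
\[
\E\|w^+-w^*\|^2\le\|w-w^*\|^2-h\gap_\alpha(w)+4\kappa h^2 .
\]
Start from expected gap at most $\Delta\le1$, and take $h=\Delta/(16\kappa)$. The average of $\lceil8/h\rceil$ iterates then has expected gap at most $\Delta/2$. Summing the costs over $\Delta=1,\frac12,\frac14,\dots$ down to $\eps$ gives $O(\kappa/\eps)$. \qed

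\section{Proof of Theorem~\ref{thm:main}: The Phase Transition}\label{app:main}

\subsection{Proof of Proposition~\ref{prop:poly}}

\paragraph{Ridge regression}
Put $A(\alpha)=\sum_j\alpha_jA_j$ and $b(\alpha)=\sum_j\alpha_jX_j^\top y_j$, so that $w^*=(I+A)^{-1}b$. The scaled Chebyshev polynomial $r$ of degree $p$ has $r(0)=1$ and $|r|\le2e^{-2p/\sqrt\kappa}$ on $[1,\kappa]$. Let
\[
P(\alpha)=\big(I-r(I+A(\alpha))\big)w^*(\alpha).
\]
Then $\gap_\alpha(P(\alpha))\le4e^{-4p/\sqrt\kappa}\gap_\alpha(0)\le\eps/8$ for $p=\lceil\frac{\sqrt\kappa}4\ln(16/\eps)\rceil\le k_\cR$.

Since $r(0)=1$, $P$ is a fixed linear combination of the polynomials $A(\alpha)^{t-1}b(\alpha)$ for $t\in[p]$. The $t$-th of these is homogeneous of degree $t$, and its coefficients are obtained by applying each $A_j$ to each coefficient of the previous one. We have $X_j^\top y_j=-\nabla f_j(0)$ and $A_jv=\nabla f_j(v)-\nabla f_j(0)-v$. So $N\binom{N+p}p$ queries suffice.

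\paragraph{General losses}
Let $p=\lceil24\kappa/\eps\rceil$. Let $\hat\alpha$ be the empirical distribution of $p$ independent indices drawn from $\alpha$, and put $P(\alpha)=\E\,w^*(\hat\alpha)$. This is a polynomial of degree at most $p$ in $\alpha$.

We bound its gap by the standard stability argument \cite{stability}. Put $w=w^*(\hat\alpha)$. Draw one more index $j\sim\alpha$, let $w'$ minimize the sum of all $p+1$ sampled losses, and put $g=\nabla f_j(w')$. The sum of the first $p$ losses is $p$-strongly convex and has gradient $-g$ at $w'$, so $\|w-w'\|\le\|g\|/p$. By exchangeability, $\E f_j(w')$ is the expected minimum of the sample average, which is at most $\min f_\alpha\le1$. Hence $\E\|g\|^2\le2\kappa$, and
\[
\E f_\alpha(w)=\E f_j(w)\le\E f_j(w')+\Big(\frac1p+\frac\kappa{2p^2}\Big)\E\|g\|^2\le\min f_\alpha+\frac{3\kappa}p .
\]
Jensen's inequality gives $\gap_\alpha(P(\alpha))\le\eps/8$.

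There are at most $\binom{N+p}p$ possible values of $\hat\alpha$. Gradient descent finds each $w^*(\hat\alpha)$ to squared distance $\eps/(2\kappa)$ with $N\lceil\kappa\ln(4\kappa/\eps)\rceil$ queries. Smoothness gives $\gap_\alpha(x')\le2\gap_\alpha(x)+\kappa\|x-x'\|^2$. So the polynomial built from these approximations has gap at most $\eps$. \qed

\subsection{Upper Bounds}

Let $p'=\binom{N+p}p$. Since $p\le25k$ and $N\ge k$, we have $p'\le(eN/k)^{Ck}$. Also $1/\eps\le e^k$, and
\begin{equation}\label{eq:absorb}
k\le N\le(eN/k)^{1+\ln k}.
\end{equation}
Proposition~\ref{prop:poly} therefore bounds $M^*_\cF$. The span of the coefficients of $P$ shows that $W_\cF\le p'$.

For $E_\cF$ we use a least-squares predictor of the kind studied in \cite{forster}. Take $m$ examples and a test mixture. Let $\Pi$ be the orthogonal projection of $\R^{m+1}$ onto the evaluations of polynomials of degree at most $p$ at these $m+1$ mixtures. Let $y$ be the $(m+1)\times d$ matrix of their solutions, and predict $\hat y=\sum_{i\le m}\Pi_{m+1,i}\,y_i$. Then
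\[
y_{m+1}-\hat y=((I-\Pi)y)_{m+1}+\Pi_{m+1,m+1}\,y_{m+1}.
\]
Since $\|P-w^*\|^2\le\eps/4$ on the simplex, the squared row norms of $(I-\Pi)y$ sum to at most $(m+1)\eps/4$. Moreover $\sum_i\Pi_{ii}^2\le\operatorname{tr}\Pi\le p'$ and $\|y_i\|^2\le2$. By exchangeability, the expected squared error is at most $\eps/2+4p'/(m+1)$. Thus $E_\cF\le8p'/\eps$.

\subsection{Lower Bounds for Ridge Regression}

We use throughout that $k$ exceeds a large constant, because $\eps\le\eps_0$. By \eqref{eq:absorb}, dividing $(eN/k)^{ck}$ by $CN$ then only changes $c$.

Let $k=k_\cR$ and $s=\lfloor k/120\rfloor$, and put
\[
M=\binom{\lfloor N/2\rfloor}s\ge(40N/k)^s\ge(eN/k)^{k/240}.
\]
Theorem~\ref{thm:direct} applies with $\eta\le\sqrt\eps$. With \eqref{eq:compare} it gives $Q_\cR(M,\eps)\ge cM\Gamma(\eps)/N$. Since $Q_\cR(1,\eps)\le C\Gamma(\eps)$, we get $M^*_\cR\ge cM/N$.

Next take the instance of Proposition~\ref{prop:separated}, where now $\beta^2\ge2^{-14}\sqrt\eps>4\eps$. Projecting onto the span of the $x_S$ shows that every subspace $V$ with $\dim V\le M/2$ satisfies
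\begin{equation}\label{eq:width}
\frac1M\sum_S\dist(w^*(\alpha_S),V)^2\ge\beta^2\Big(1-\frac{\dim V}M\Big)>2\eps .
\end{equation}
Hence $W_\cR>M/2$.

Finally let $\mathcal U$ be uniform on the $\alpha_S$, and suppose a learner uses $m\le M/2-1$ examples. We have $w^*(\alpha_S)=B_Sb$ with $B_S=\frac13(I+A(\alpha_S))^{-1}$. So in the replicated and rotated instance an example is the answer to the query $(B_S,\tilde b)$. Apply Lemma~\ref{lem:lift} with $\mathcal B=\{B_S\}$, $Q=m$ and the outputs $h(\alpha_S)$. The Krylov spaces have dimension at most $M/2$, so by \eqref{eq:width} the expected squared error exceeds $\eps$. Hence $E_\cR>M/2-1$.

\subsection{Lower Bounds for General Losses}

Here we hide independent signs in disjoint bumps, as in nonparametric regression \cite{gyorfi}. Let $k=\kappa/\eps$, $\lambda=\kappa-3$ and $s=\lfloor c_1k/8\rfloor$, where $c_1=(42\cdot144)^{-2}$. Then $s\ge\lambda$, because $\eps\le\eps_0$.

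Form $s$ disjoint groups of $q=\lfloor N/s\rfloor$ sources. Consider the $q^s$ sets with one source from each group. Each of them differs in fewer than $s/2$ groups from at most $2^sq^{s/2}$ such sets. A greedy choice therefore gives a family $\cS$ with $|S\triangle S'|\ge s$ for distinct members, and of size
\[
M\ge(q/4)^{s/2}\ge(eN/k)^{ck}.
\]
Let $\alpha_S$ be uniform on $S$.

Write $w=(x,z)\in\R^N\times\R^\cS$, and define
\[
f_j^0(w)=\|w\|^2+\tfrac12(1-\sqrt\lambda\,x_j)^2+\tfrac14 .
\]
The minimizer $w_S$ of $f^0_{\alpha_S}$ has $x=\frac{\sqrt\lambda}{2s+\lambda}\mathbf 1_S$ and $z=0$. So the open balls of radius $r=\sqrt{\lambda/(36s)}$ around the $w_S$ are disjoint. For independent uniform signs $\sigma_S$, put
\[
f_j=f_j^0+\sum_S\sigma_S\psi_S,\qquad\psi_S(w)=\frac r{42}\,z_S\Big(1-\frac{\|w-w_S\|^2}{r^2}\Big)_+^3 .
\]
Each $\psi_S$ is $C^2$, and it vanishes together with its gradient outside its open ball. Direct differentiation gives $\|\nabla^2\psi_S\|\le1$, and $|\psi_S|\le r^2\le1/36$. Hence the instance lies in $\cC$.

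\emph{Each query or example depends on at most one sign.} Its answer is determined by the local behavior of the losses at the minimizer of a strongly convex objective. Let $w^0$ be that minimizer when all bumps are removed. If $w^0$ lies in no ball, it remains the minimizer. Suppose it lies in the ball of $S$. After bump $S$ alone is added, the minimizer still lies in that ball, since otherwise it would be a second stationary point of the unperturbed objective. The other bumps then have no effect on it. In both cases the algorithm can tell in advance which sign, if any, is involved.

\emph{Each sign matters.} Let $w^\pm$ minimize $G^\pm=f^0_{\alpha_S}\pm\psi_S$, so that $w^*(\alpha_S)=w^{\sigma_S}$. By symmetry, $w^+$ and $w^-$ are mirror images in the coordinate $z_S$, and their other $z$-coordinates vanish. Let $\bar w$ be their midpoint and put $\theta=\|w^+-\bar w\|$. Both $G^\pm$ are $4$-smooth, so $\|\nabla G^\pm(\bar w)\|\le4\theta$. Their average $f^0_{\alpha_S}$ is $2$-strongly convex, so $\|\bar w-w_S\|\le2\theta$. Therefore
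\[
r/42=\|\nabla G^+(w_S)\|\le4\|w_S-w^+\|\le12\theta .
\]
Since $r^2\ge\kappa/(144s)$, this gives $\theta^2\ge c_1\kappa/s\ge8\eps$.

After at most $M/2$ queries or examples, at least half of the signs are still uniform given everything seen. The expected squared distance to $w^*(\alpha_S)$, averaged over $S$, is then at least $4\eps$, and the average expected gap is at least $2\eps$. Thus $Q_\cC(M,\eps)>M/2$ and $E_\cC>M/2$. Restarted SGD gives $Q_\cC(1,\eps)\le Ck$, so $M^*_\cC\ge cM/k$. Finally, the $z$-parts of the $w^*(\alpha_S)$ are orthogonal with squared norms at least $8\eps$. As in \eqref{eq:width}, $W_\cC>M/2$. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Proof of Corollary~\ref{cor:search}}\label{app:search}

Take the instance of Proposition~\ref{prop:separated} with $s=\lfloor k/120\rfloor$. It has $M\ge(eN/k)^{ck}$ sets, and $4\eps\le\beta\le1$. Put $t_S(\alpha)=\ip{x_S}{w^*(\alpha)}$ and $L_S(\alpha)=\frac12(1-t_S(\alpha))^2$. Say that $\alpha$ \emph{detects} $S$ if $|L_S(\alpha)-\frac12|\ge\tau$.

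We have $\sum_St_S(\alpha)^2\le1$ and $|L_S-\frac12|\le\frac32|t_S|$. So each mixture detects at most $3/\tau^2$ sets. Also $L_S(\alpha_S)\le\frac12-\frac\beta2\le\frac12-2\eps$, so every $\eps$-minimizer of $L_S$ detects $S$.

For the target $S$, let the oracle answer $\frac12$ unless the query detects $S$, in which case it answers exactly. Fix the seed of an algorithm that uses $Q$ values, and run it with every answer equal to $\frac12$. Its queries and its output detect at most $3(Q+1)/\tau^2$ sets. For every other $S$ this is the true run, and it fails. For a uniformly random $S$, the success probability is therefore at most $3(Q+1)/(\tau^2M)$. Hence $Q\ge\tau^2M/6-1$. \qed

\end{document}
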